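# UNIFORM ESTIMATION OF QUANTILE DENSITY WITHOUT SPURIOUS OSCILLATION IN ANY DERIVATIVE

Claude

*Autonomous unpublished manuscript*

An estimator of the quantile density on a fixed closed subinterval of $(0,1)$ is required to have, with high probability, no more sign changes than the true function in any derivative. On Hölder balls of every smoothness $\beta>0$, the minimax rate of uniform convergence under this requirement is shown to be $(\log n)^{-\min(\beta,2)/2+o(1)}$. A truncated Bernstein polynomial attains it. The lower bound covers all estimators and rests on a new inequality of Bernstein type. If only convexity or concavity of the orders $1,\dots,K$ is to be inherited, with probability $1-1/n$ under every distribution, the exact rate is $(n^{-1}\log n)^{1/(2K-1)}$ for $K\ge3$ and $\beta\ge1$.

*AMS subject classifications.* Primary 62G07, 62G20; secondary 41A17, 41A29, 62G30.

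*Key words and phrases.* Quantile density function, Bernstein polynomial, sign changes, higher-order convexity, minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a cdf $F$ whose density is positive on $\{x:0<F(x)<1\}$. All distributions below are of this kind. The quantile function $Q=F^{-1}$ is then locally absolutely continuous on $(0,1)$, and $q=Q'$ is the *quantile density function* (qdf). Write $\tilde F_n$ and $\tilde Q_n$ for the empirical versions of $F$ and $Q$.

Kernel estimators of $q$ go back to Parzen (1979); see Jacobsen and Neumeyer (2026) for recent work. Cheng (1995a) bounded the uniform error of a general class of them on a closed interval $U\subset(0,1)$. For twice differentiable $q$ the bound is of order $(n^{-1}\log n)^{2/5}$ for convolution kernels. It is slightly larger for the Bernstein polynomial

$$\sum_{i=0}^m\hat y_i\,b_{m,i}(x),\qquad b_{m,i}(x)=\binom mi x^i(1-x)^{m-i},\tag{1.1}$$

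where the $\hat y_i$ are difference quotients of $\tilde Q_n$ on a grid. Against this loss Cheng set the finite-sample oscillation properties of (1.1), studied in Cheng (1995b). Indeed, by Descartes' rule, the $k$th derivative of (1.1) has no more sign changes than the $k$th differences of $\hat y$, for all $k$ at once.

That comparison is with the data, whose high differences may be pure noise. To trust the shape of an estimate one needs the comparison with $q$ itself: no more turning points than $q$ has, no more inflection points, and so on through all derivatives. This paper shows that such a guarantee is compatible with uniform consistency, and finds its price. The best rate on Hölder balls is a power of $\log n$, and no method achieves a better power than a suitably truncated Bernstein polynomial.

One-sided guarantees on oscillation counts go back to Donoho (1988). Estimators with few extrema or inflection points were studied by Mammen (1991), Davies and Kovac (2001) and Davies, Kovac and Meise (2009). Related confidence statements were given by Dümbgen and Walther (2008) and Schmidt-Hieber, Munk and Dümbgen (2013). These works treat a prescribed derivative or operator, or the first two derivatives, and their rates are powers of $n$ up to logarithms. I know of no earlier result that controls all derivatives simultaneously.

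The closest results in approximation theory concern linear operators into polynomials of degree $d$. Berens and DeVore (1980) showed that the Bernstein operator has the smallest second moment among those that reproduce linear functions and preserve positivity and convexity of every order. If only finitely many orders are to be preserved, the Bernstein resolution $d^{-1/2}$ can be improved to $d^{-1}$ [Kopotun, Leviatan, Prymak and Shevchuk (2016)]. A statistical lower bound cannot assume linearity. It is shown here that, when all sign-change counts are controlled, nonlinear methods cannot improve on the Bernstein exponent either.

Section 2 states the theorems and describes the estimator. The lemmas and proofs are in Section 3.

## 2. The main theorems

Fix $U=[a,b]$ and a closed interval $V\subset(0,1)$ containing $U$ in its interior. The symbol $\|\cdot\|$ denotes the maximum norm of a vector or function, and $\Delta$ the forward difference. For a sequence or function $g$, let $S(g)$ be its number of sign changes, zeros being ignored; thus $S(0)=0$.

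For $k\ge1$, let $S_k(q)$ be the supremum of $S\big((\Delta^{k+1}Q(t_i))_i\big)$ over all equally spaced finite grids $(t_i)$ in $U$. This definition needs no smoothness. If $q\in C^k(U)$, then $S_k(q)$ is the number of sign changes of $q^{(k)}$ on $U$. This is because the differences are integrals of $q^{(k)}$ against consecutive B-splines, which form a variation diminishing system [Karlin (1968), Chapter 10].

Call $q$ *$k$-convex* (*$k$-concave*) on $U$ if all these differences are nonnegative (nonpositive). The same terms apply to any continuous function through its primitive. Thus 1-convex means nondecreasing and 2-convex means convex.

One condition on the qdf and two possible properties of an estimate $\hat q_n$ will be used.

**H (Smoothness).** The class $\mathcal H(\beta,M)$, where $\beta,M>0$, consists of the distributions whose qdf satisfies $|q^{(j)}|\le M$ on $V$ for $0\le j\le r$, and $|q^{(r)}(u)-q^{(r)}(v)|\le M|u-v|^{\beta-r}$ on $V$. Here $r$ is the largest integer less than $\beta$. No tail condition is imposed.

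**O (No spurious oscillation).** $\hat q_n\in C^\infty(U)$, and $S(\hat q_n^{(k)})\le S_k(q)$ for every $k\ge1$.

**C$_K$ (Inherited convexity).** $\hat q_n$ is continuous on $U$. For $1\le k\le K$, it is $k$-convex if $q$ is, and $k$-concave if $q$ is.

Put $\gamma=\min(\beta,2)/2$. The principal result is as follows.

**THEOREM 2.1.** (i) *For all $n\ge n_0(U)$ and every distribution, the estimator $\hat q_n^*$ of Example 2.1 satisfies* O, *and* C$_K$ *for all $K$, with probability at least $1-1/n$. For each $\beta,M>0$ there is a constant $C$ such that, for large $n$,*

$$\inf_{\mathcal H(\beta,M)}P\Big\{\sup_U|\hat q_n^*-q|\le C\Big(\frac{\log\log n}{\log n}\Big)^{\gamma}\Big\}\ge1-\frac1n .$$

(ii) *Let $\beta,M>0$ and $\alpha<1/2$. Let $\hat q_n$ be any estimators that satisfy* O *with probability at least $1-\alpha$ under each distribution in $\mathcal H(\beta,M)$. Then, for every $\tau>0$,*

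$$\liminf_{n\to\infty}\ \sup_{\mathcal H(\beta,M)}P\Big\{\sup_U|\hat q_n-q|\ge(\log n)^{-\gamma-\tau}\Big\}\ge1-2\alpha .$$

The exponent $\gamma$ is therefore exact, and one estimator attains it for all $\beta$. The remaining factor $(\log n)^{o(1)}$ is not determined here.

Part (ii) has the following deterministic counterpart. Recall that the Bernstein polynomial of degree $d$ meets the constraints in it and has error $O(d^{-\gamma})$.

**THEOREM 2.2.** *Let $\beta,\tau>0$. For every large $d$ there is an entire function $g$, real and of $\beta$-Hölder norm at most $1$ on $[-1,1]$, with the following property. Every polynomial $P$ of degree at most $d$ with $S(P^{(k)})\le S(g^{(k)})$ on $[-1,1]$ for all $k\ge1$ satisfies $\sup_{[-1,1]}|P-g|\ge d^{-\gamma-\tau}$.*

A loss of rate appears already with three orders, and with convexity in place of counts.

**THEOREM 2.3.** *Let $K\ge3$, $\beta\ge1$, $M>0$ and $r_n=(n^{-1}\log n)^{1/(2K-1)}$. There are constants $c,C>0$ with the following properties.*

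(i) *For large $n$ there is an estimator that satisfies* C$_K$ *with probability at least $1-1/n$ under every distribution, and satisfies $\sup_U|\hat q_n-q|\le Cr_n$ with probability at least $1-1/n$ throughout $\mathcal H(\beta,M)$.*

(ii) *Suppose $\hat q_n$ satisfies* C$_K$ *with probability at least $1-1/n$ whenever $q$ is positive and infinitely differentiable on $[0,1]$. Then*

$$\sup_{\mathcal H(\beta,M)}P\Big\{\sup_U|\hat q_n-q|\ge cr_n\Big\}\to1 .$$

To illustrate, take $\beta=2$. Monotonicity and convexity can be inherited together at the usual rate $(n^{-1}\log n)^{2/5}$ (Remark 3.2). Adding the third order reduces the exponent to $1/5$, and adding the fourth reduces it to $1/7$. Property O leaves the rate $(\log n)^{-1+o(1)}$.

The requirements are restrictive at familiar distributions. The exponential qdf $1/(1-u)$ is $k$-convex for every $k$, and the logistic qdf $1/[u(1-u)]$ has $S_k(q)\le1$ for every $k$.

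**EXAMPLE 2.1** (Truncated Bernstein polynomial). Let

$$m=\max\Big\{2,\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor\Big\},\qquad h=\frac{b-a}{m+1},\qquad t_i=a+ih,\qquad\varepsilon=\Big(\frac{\log2n}{2n}\Big)^{1/2},$$

with $n\ge3$ so large that $\varepsilon<\min(a,1-b)$. Put $\hat y_i=[\tilde Q_n(t_{i+1})-\tilde Q_n(t_i)]/h$ for $0\le i\le m$. Define a noise level and thresholds by

$$\hat\eta=\frac2h\max_{0\le i\le m+1}\big[\tilde Q_n(t_i+\varepsilon)-\tilde Q_n(t_i-\varepsilon)\big],\qquad T_k=2^m(32m^7)^{m+1-k}\hat\eta .$$

Let $\kappa$ be the least $k\in\{1,\dots,m\}$ with $\|\Delta^k\hat y\|\le T_k$, and let $\kappa=m+1$ if there is none. Let $x(u)$ be the increasing affine map of $U$ onto $[m^{-3},1-m^{-3}]$. The estimator is

$$\hat q_n^*(u)=\sum_{l<\kappa}\binom ml(\Delta^l\hat y)_0\,x(u)^l .$$

For $\kappa=m+1$ this is (1.1) written in powers of $x$. In general the expansion is stopped at the first order whose differences fall below the threshold. The constants are chosen for the proof and are not tuned for practice.

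## 3. Lemmas and proofs

Constants $c,C$ may change from line to line. They do not depend on $n$, $m$, $d$ or the particular member of $\mathcal H(\beta,M)$. Let $\Gamma_n$ be the empirical cdf of the uniform variables $F(X_i)$, so that $\tilde F_n=\Gamma_n\circ F$ and $\tilde Q_n=Q\circ\Gamma_n^{-1}$.

The upper bound needs a form of Descartes' rule that tolerates errors in the coefficients. Its proof quantifies Laguerre's classical argument.

**LEMMA 3.1.** *Let $m\ge2$, $N\le m$ and $1\le j\le N+1$. Let $v=(v_0,\dots,v_N)$ be a polynomial sequence of degree less than $j$, and let $\|v'-v\|\le(8m^6)^{-j}\|v\|$. Suppose $p=\sum v_ib_{N,i}$ takes strictly alternating signs at points $x_0<\dots<x_s$ of $[m^{-3},1-m^{-3}]$, where $s\ge0$. Then $v'$ has a subsequence of length $s+1$ with the same signs.*

**PROOF.** The degree of $p$ is less than $j$, so $s\le j-1$. Assume $p(x_0)>0$, and suppose the conclusion fails. Then the indices split into consecutive, possibly empty, blocks $B_0,\dots,B_s$ with $(-1)^lv_i'\le0$ on $B_l$. Let $\alpha_1\le\dots\le\alpha_s$ be half-integers in $[-\frac12,N+\frac12]$ separating the blocks, and put $w_i=\prod_l(\alpha_l-i)$. Then

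$$v_i'w_i\le0,\qquad 2^{-s}\le|w_i|\le(m+1)^s.$$

The function $\phi(t)=\sum v_i\binom Nit^i$ has the sign of $p(x)$ at $t=x/(1-x)$. We have $\alpha\phi-t\phi'=-t^{\alpha+1}(t^{-\alpha}\phi)'$. By the mean value theorem, this operation turns an alternation $+,-,\dots$ into one that is shorter by one term, again starts with $+$, and occurs at intermediate points. Applying it with $\alpha_1,\dots,\alpha_s$ gives $x\in[x_0,x_s]$ with $\sum v_iw_ib_{N,i}(x)>0$. Since $v_iw_i\le(-|v_i|+2\|v-v'\|)|w_i|$, it follows that

$$2^{-s}\sum_i|v_i|b_{N,i}(x)<2(m+1)^s\|v-v'\|.\tag{3.1}$$

The largest $b_{N,i}(x)$ is at least $1/(m+1)$, and neighbouring terms have ratio between $m^{-4}$ and $m^4$. Hence $b_{N,i}(x)\ge m^{-4(j-1)}/(m+1)$ on some $j$ consecutive indices. By Lagrange interpolation, $|v_i|\ge(2m)^{1-j}\|v\|$ at one of them. Now (3.1) gives

$$\|v\|<2^j(m+1)^j(2m^5)^{j-1}\|v-v'\|\le(8m^6)^j\|v-v'\|,$$

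a contradiction. □

**PROOF OF THEOREM 2.1(i).** By Massart (1990), $\sup_t|\Gamma_n(t)-t|\le\varepsilon$ with probability at least $1-2e^{-2n\varepsilon^2}=1-1/n$. Work on this event. Both $Q(t_i)$ and $\tilde Q_n(t_i)$ lie between $\tilde Q_n(t_i-\varepsilon)$ and $\tilde Q_n(t_i+\varepsilon)$. So $\|\hat y-y\|\le\hat\eta$, where $y_i=[Q(t_{i+1})-Q(t_i)]/h$.

Put $z_i=\sum_{l<\kappa}\binom il(\Delta^l\hat y)_0$, so that $\hat q_n^*(u)=\sum z_ib_{m,i}(x(u))$. Let $0\le k<\kappa$ and $j=\kappa-k$. If $\kappa\le m$, the sequence $\Delta^k(\hat y-z)$ starts with $j$ zeros and has $j$th differences $\Delta^\kappa\hat y$. If $\kappa=m+1$, it vanishes. In either case, since $2^k\hat\eta\le T_\kappa$,

$$\|\Delta^k(z-\hat y)\|\le m^jT_\kappa,\qquad\|\Delta^k(z-y)\|\le2m^jT_\kappa.\tag{3.2}$$

For $1\le k<\kappa$ we have $\|\Delta^k\hat y\|>(32m^7)^jT_\kappa$. Hence $\|\Delta^kz\|\ge\frac12(32m^7)^jT_\kappa$, and

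$$\|\Delta^kz-\Delta^ky\|\le(8m^6)^{-j}\|\Delta^kz\|.$$

The $k$th derivative of $\hat q_n^*$ is a positive multiple of $\sum(\Delta^kz)_ib_{m-k,i}(x(u))$. By Lemma 3.1, each of its alternating sign patterns also occurs in $\Delta^ky=h^{-1}(\Delta^{k+1}Q(t_i))_i$. For $k\ge\kappa$ the derivative vanishes. This proves O, and the case $s=0$ of the lemma proves every C$_K$.

On $\mathcal H(\beta,M)$ we have $\hat\eta\le8M\varepsilon/h$ for large $n$. By (3.2),

$$\|z-y\|\le2T_0=(64m^7)^{m+1}\hat\eta\le n^{7/20-1/2+o(1)}.$$

Finally, $\sum y_ib_{m,i}(x(u))=Eq(Z)$, where $Z=a+h(I+\xi)$, $I$ is binomial$(m,x(u))$, and $\xi$ is an independent uniform variable on $[0,1]$. Both $|EZ-u|$ and $E(Z-u)^2$ are at most $C/m$. Taylor's formula and Jensen's inequality give $|Eq(Z)-q(u)|\le Cm^{-\gamma}$, which completes the proof. □

The next lemma is the core of the lower bound. Kolmogorov-type interpolation between $g$ and $g^{(N)}$ gives a bound with $A$ in place of $\sqrt A$. The gain comes from the sign changes.

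The device of multiplying a derivative by the polynomial of its sign changes and passing to a Cauchy transform comes from the theory of bell-shaped functions [Hirschman (1950); Kwaśnicki and Simon (2022)]. That theory relies on decay at both ends of the real line. Here a rational weight replaces the decay, and a concavity argument compares different scales.

**LEMMA 3.2.** *There are an absolute constant $C_0\ge1$ and, for each integer $A\ge16$, a number $\Lambda_0\ge6$ with the following property. Let $k$ be a positive multiple of $A$, $N=Ak$ and $\Lambda\ge\Lambda_0$. If a real $g\in C^\infty[-1,1]$ satisfies*

$$\|g\|\le1,\qquad\|g^{(N)}\|\le N!\,\Lambda^N,\qquad S(g^{(N)})\le N,$$

*then $|g^{(k)}(0)|\le k!\,\Lambda\,(C_0\sqrt A\,\Lambda)^k$.*

**PROOF.** In this proof $C$ is absolute. Put $s=k/A$, $\rho_0=1/(4\Lambda)$ and $\rho_1=\sqrt A\rho_0$. Choose $\Lambda_0$ so that $\rho_1^2\le(15e)^{-A^2}$. Let

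$$\Psi(z)=\int_{-1}^1\frac{g(x)}{x-z}\,dx,\qquad G=\frac{\Psi^{(N)}}{N!},\qquad L(y)=y^N|G(iy)|.$$

Direct estimation gives

$$|\Psi^{(l)}(z)|\le\pi\,l!\,|\operatorname{Im}z|^{-l}\quad(l\ge1),\qquad|G(z)|\le2\quad(|z|=2).\tag{3.3}$$

The aim is to show that

$$L(y)\le\Lambda C^k(y/\rho_1)^{2k},\qquad0<y\le\rho_1.\tag{3.4}$$

Let $W$ be a polynomial divisible by $(1-w^2)^N$, and let $R$ be rational with its poles in $\{|w|<2\}\setminus[-1,1]$. Then

$$\sum_{\text{poles of }R}\operatorname{Res}(RWG)=\frac1{N!}\int_{-1}^1RWg^{(N)}\,dx+\frac1{2\pi i}\oint_{|w|=2}RWG\,dw.\tag{3.5}$$

Indeed, by Cauchy's formula, a small contour around $[-1,1]$ contributes $(-1)^{N+1}\int g\,(RW)^{(N)}/N!$ to the last term. After $N$ integrations by parts, which produce no boundary terms, this equals $-\int RWg^{(N)}/N!$.

*Step 1: the two end scales.* Take $W=(1-w^2)^N$ and $R=1/(w-z)$, with $z$ nonreal and $|z|\le\frac12$. The right side of (3.5) is at most $2\Lambda^N/|\operatorname{Im}z|+3\cdot5^N$ in modulus. Since $|1-z^2|\ge\frac34$,

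$$|G(z)|\le5(3\rho_0)^{-N}/|\operatorname{Im}z|.\tag{3.6}$$

For $y\le\rho_0$ this gives $L(y)\le20\Lambda3^{-N}(y/\rho_0)^{N-1}$. That proves (3.4) in this range, because $3^{-N}\le A^{-k}$ and $N-1\ge2k$.

Let $D(\rho)$ be the disk $|w-i\rho|\le2\rho/A$, and put $L^*(\rho)=\rho^N\max_{D(\rho)}|G|$. By (3.3) and (3.6),

$$L^*(\rho_1)\le\pi e^{4k},\qquad L^*(\rho_0)\le40\Lambda e^{-N}.\tag{3.7}$$

*Step 2: use of the sign changes.* There is a polynomial $\omega(x)=\pm\prod_l(x-\alpha_l)$, of degree at most $N$ and with all $\alpha_l\in[-1,1]$, such that $\omega g^{(N)}\ge0$ on $[-1,1]$. Put

$$W=\omega(w)(1-w^2)^N,\qquad H=WG,\qquad\mu=Wg^{(N)}/N!\ge0.$$

Then $H(\bar w)=\overline{H(w)}$, and $|H|\le2\cdot15^N$ on $|w|=2$.

Fix $\rho\in\{\rho_0,\rho_1\}$. Let $H^*=\max_{D(\rho)}|H|$ and $R(w)=\rho^{2s}(w^2+\rho^2)^{-s}$. The function $R$ is positive on the real line, and $|R|\le A^s$ on the two circles $|w\mp i\rho|=\rho/A$. On $|w|=2$ we have $|RH|\le2\cdot15^N\rho_1^{2s}\le2e^{-N}$, because $N=A^2s$. Computing the residues on the two circles, we get from (3.5)

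$$\int_{-1}^1R\mu\,dx\le2(\rho/A)A^sH^*+4e^{-N}.$$

Let $\rho_0\le y\le\rho_1$ with $iy\notin D(\rho)$. Apply (3.5) to $R(w)/(w-iy)$. On the two circles $|w-iy|\ge\rho/A$. Since $R\mu\ge0$,

$$|R(iy)H(iy)|\le\frac1y\int_{-1}^1R\mu\,dx+2A^sH^*+4e^{-N}\le4A^sH^*+32\Lambda e^{-N}.$$

Moreover $1/|R(iy)|=|1-y^2/\rho^2|^s\le A^s$, and $A^{2s}\le e^k$. Therefore

$$|H(iy)|\le e^k(4H^*+32\Lambda e^{-N}).\tag{3.8}$$

This holds trivially when $iy\in D(\rho)$ as well.

*Step 3: concavity.* Put $\psi(y)=\log(y^{-N}|\omega(iy)|)$, which is nonnegative for $y\le1$. Clearly $|H(iy)|\ge e^{\psi(y)}L(y)$. On $D(\rho)$ we have $|w-\alpha_l|\le(1+2/A)|i\rho-\alpha_l|$ and $|1-w^2|^N\le e^k$. Hence $H^*\le e^{3k+\psi(\rho)}L^*(\rho)$. By (3.7) and (3.8), for $\rho_0\le y\le\rho_1$,

$$L(y)\le\Lambda C^ke^{\psi(\rho_1)-\psi(y)},\qquad L(y)\le\Lambda C^ke^{\psi(\rho_0)-\psi(y)-N}.\tag{3.9}$$

In terms of $v=y^{-2}$,

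$$\psi=\tfrac12\sum_l\log(1+\alpha_l^2v)+\tfrac12(N-\deg\omega)\log v,$$

which is concave in $v$. We have $y^{-2}=(1-\theta)\rho_1^{-2}+\theta\rho_0^{-2}$ with $\theta=[(\rho_1/y)^2-1]/(A-1)\in[0,1]$. The geometric mean of the bounds (3.9), with weights $1-\theta$ and $\theta$, therefore gives $L(y)\le\Lambda C^ke^{-\theta N}$. Since

$$\theta N\ge k[(\rho_1/y)^2-1]\ge2k\log(\rho_1/y),$$

the proof of (3.4) is complete.

*Step 4: recovery of the derivative.* In the upper half-plane, $\pi^{-1}\operatorname{Im}\Psi$ is the Poisson integral of $g1_{[-1,1]}$. So $\operatorname{Im}\Psi^{(k)}(iy)\to\pi g^{(k)}(0)$ as $y\downarrow0$. Expand $\Psi^{(k)}$ about $i\rho_1$ along the imaginary axis, to order $N-k-1$ with integral remainder. By (3.3) and (3.4),

$$\pi|g^{(k)}(0)|\le\pi\rho_1^{-k}\sum_{j<N-k}\frac{(k+j)!}{j!}+\frac{N!}{(N-k-1)!}\int_0^{\rho_1}\frac{L(y)}{y^{k+1}}\,dy\le N^{k+1}\rho_1^{-k}(\pi+\Lambda C^k).$$

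Now use $\rho_1^{-1}=4\Lambda/\sqrt A$, $N\le k^2\le4^k$ and $N^k\le k!\,(eA)^k$. □

Iteration yields an inequality of Bernstein type. For a general polynomial of degree $d$ the factor in it would be $d$. A factor $\sqrt d$ was obtained by Lorentz (1963) under a different hypothesis, positivity of the Bernstein coefficients.

**LEMMA 3.3.** *For every $\delta>0$ there is $C_\delta$ with the following property. Let $d\ge1$ and $P\in C^\infty[-1,1]$. If $S(P^{(k)})\le k$ for all $k\ge1$ and $S(P^{(k)})=0$ for all $k>d$, then*

$$\sup_{|x|\le1/2}|P'(x)|\le C_\delta\,d^{1/2+\delta}\|P\|.$$

**PROOF.** Let $\|P\|=1$, and define $\Lambda_k$, for $k\ge1$, by

$$k!\,\Lambda_k^k=\sup_{|t|<1}(1-|t|)^k|P^{(k)}(t)|.$$

If $k>d$, then $P^{(k)}$ is monotone and has constant sign. So $|P^{(k)}|\ge|P^{(k)}(t)|$ on an interval of length $1-|t|$ adjacent to $t$. The $k$th difference of $P$ over this interval, with step $(1-|t|)/k$, is at most $2^k$ in modulus. Thus $k!\Lambda_k^k\le(2k)^k$, and $\Lambda_k\le2e$ for $k>d$.

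Fix $A\ge16$ and a multiple $k$ of $A$. Apply Lemma 3.2 to $g(x)=P(t+(1-|t|)x/2)$ with $\Lambda=\max(\Lambda_0,\Lambda_{Ak})$. It gives $\Lambda_k\le B\Lambda^{1+1/k}$, where $B=2C_0\sqrt A$. Hence $\lambda_i=\max(\Lambda_0,\Lambda_{A^i})$ satisfies

$$\log\lambda_i\le\log B+(1+A^{-i})\log\lambda_{i+1},\qquad i\ge1 .$$

Also $\lambda_i=\Lambda_0$ once $A^i>d$, and $\prod_{i\ge1}(1+A^{-i})\le e^{1/(A-1)}$. Therefore

$$\log\lambda_1\le e^{1/(A-1)}\Big[\log\Lambda_0+\Big(\frac12+\frac{\log2C_0}{\log A}\Big)\log d\Big].$$

For $A$ large in terms of $\delta$, this gives $\lambda_1\le C_\delta d^{1/2+\delta}$.

On $[-\frac12,\frac12]$ we have $|P^{(A)}|\le A!\,(2\lambda_1)^A$. The result follows from the Landau–Kolmogorov inequality on that interval,

$$\|P'\|\le C_A\big(\|P\|+\|P\|^{1-1/A}\|P^{(A)}\|^{1/A}\big)$$

[DeVore and Lorentz (1993), Chapter 2]. □

Let $\Phi$ be the standard normal cdf and $0<\sigma<1$. For $\beta\le2$ put $\ell=0$ and $g_\sigma(x)=\sigma^\beta\Phi(x/\sigma)$. For $\beta>2$ put $\ell=\lceil\beta\rceil$, and let $g_\sigma$ be the $\ell$-fold integral of $\Phi(x/\sigma)$ from $0$. On any bounded interval the $\beta$-Hölder norm of $g_\sigma$ is bounded uniformly in $\sigma$. For $k\ge1$, $g_\sigma^{(\ell+k)}$ is a Gaussian density times a polynomial of degree $k-1$. So

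$$S(g_\sigma^{(\ell+k)})\le k-1\quad\text{on }\mathbb R .\tag{3.10}$$

**LEMMA 3.4.** *Let $\delta>0$ and $\sigma=d^{-1/2-\delta}$. Suppose $P\in C^\infty[-1,1]$ satisfies $S(P^{(\ell+k)})\le k-1$ for all $k\ge1$ and $S(P^{(k)})=0$ for all $k>d$. If $d\ge d_0(\beta,\delta)$, then $\|P-g_\sigma\|\ge\sigma^{2\gamma}/10$.*

**PROOF.** Suppose not. Lemma 3.3 will be used with $\delta/2$; note that $d^{1/2+\delta/2}=o(1/\sigma)$.

If $\beta\le2$, then $p=\sigma^{-\beta}P$ is within $0.1$ of $\Phi(x/\sigma)$. So $\|p\|\le1.1$ and $p(\sigma)-p(-\sigma)\ge0.4$. Thus $p'\ge0.2/\sigma$ somewhere in $[-\sigma,\sigma]$, contrary to Lemma 3.3.

If $\beta>2$, put $p=P^{(\ell)}$, so that $p'$ has constant sign. Fix a smooth $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Since $\|P-g_\sigma\|\le\sigma^2$, integration by parts $\ell+1$ times gives

$$\int p'\chi\,dx=1+o(1),\qquad\int x^2p'\chi\,dx=O(\sigma^2).$$

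Hence $p'\ge0$, and by Chebyshev's inequality $p'$ has mass at least $\frac12$ on $[-C\sigma,C\sigma]$. So $p'\ge c/\sigma$ at some point of that interval. On the other hand, $|p-p(0)|\le2$ on $[-\frac12,\frac12]$. Lemma 3.3, applied to $p(x/2)-p(0)$, gives $p'=o(1/\sigma)$ on $[-\frac14,\frac14]$, a contradiction. □

Theorem 2.2 follows from (3.10) and Lemma 3.4, with $g=cg_\sigma$ and $\delta=\tau/4$.

To pass from approximation to estimation, a comparison of sampling distributions is needed.

**LEMMA 3.5.** *Let $q_0,q_1:[0,1]\to[\frac12,2]$ be continuous with equal integrals, and let $q_0$ have Lipschitz constant $B$. Let $P_i$ be the law of a sample of size $n$ with quantile function $Q_i(u)=\int_0^uq_i$. Then, with $C$ absolute,*

$$\int\Big(\frac{dP_0}{dP_1}\Big)^2dP_1\le\exp\Big\{Cn(1+B)^2\int_0^1(q_1-q_0)^2\Big\}.$$

**PROOF.** The two densities $f_0,f_1$ have the same support. At $x=Q_1(u)$ their ratio is $f_0/f_1=q_1(u)/q_0(v)$, where $v=F_0(Q_1(u))$. Here $|v-u|\le2|Q_1(u)-Q_0(u)|\le2\|q_1-q_0\|_{L^2}$. So

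$$|f_0/f_1-1|\le2|q_1(u)-q_0(u)|+4B\|q_1-q_0\|_{L^2}.$$

Square, integrate over $u$ and use independence. □

**PROOF OF THEOREM 2.1(ii).** By rescaling the data, take $M=2$. Let $0<\delta<\frac14$, $d=\lceil(\log n)^{1/(1-3\delta)}\rceil$ and $\sigma=d^{-1/2-\delta}$. On $[0,1]$ define

$$q_0(u)=1+c_1g_\sigma\Big(\frac{2u-a-b}{b-a}\Big),$$

where $c_1>0$ is small and fixed. This is an entire function, and $|q_0(z)|\le C\sigma^{-1}\exp\{C(\operatorname{Im}z)^2/\sigma^2\}$ for $|z|\le2$.

Expand $q_0$ in Chebyshev polynomials on $[0,1]$. For $0<t\le1$, Cauchy's estimate on the ellipse with foci $0,1$ and parameter $e^t$ bounds the $l$th coefficient by

$$C\sigma^{-1}\exp(Ct^2/\sigma^2-lt).$$

Take $t=c\sigma^2d$ with $c$ small. The $j$th derivative of the $l$th Chebyshev polynomial is $O(l^{2j})$. So the partial sum of degree $d$ differs from $q_0$, in the norm of $C^{\lceil\beta\rceil}[0,1]$, by at most

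$$Cd^C\exp(-cd^{1-2\delta})=o(n^{-2}).$$

Let $q_1$ be this partial sum plus the constant that makes $\int q_1=\int q_0$. For large $n$ both functions take values in $[\frac12,2]$ and define members of $\mathcal H(\beta,2)$. By Lemma 3.5, with $B\le C/\sigma$, the total variation distance between $P_0$ and $P_1$ tends to zero.

Under $P_1$, property O implies $S(\hat q_n^{(k)})=0$ for all $k>d$. That event therefore has $P_0$-probability at least $1-\alpha-o(1)$. By (3.10), with $P_0$-probability at least $1-\alpha$, we also have $S(\hat q_n^{(\ell+k)})\le k-1$ for all $k\ge1$. When both events occur, Lemma 3.4 applies to $(\hat q_n-1)/c_1$, transferred to $[-1,1]$. It gives

$$\sup_U|\hat q_n-q_0|\ge c_1\sigma^{2\gamma}/10\ge c(\log n)^{-\gamma(1+2\delta)/(1-3\delta)}.$$

Choose $\delta$ small in terms of $\tau$. □

**REMARK 3.1.** The counts used for $q_0$ and $q_1$ hold on the whole line. So Theorem 2.1(ii) remains true if the sign changes of the estimator on $U$ are compared with those of the true function on all of $(0,1)$. The logarithmic rate is not a boundary effect.

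Theorem 2.3 requires one further lemma.

**LEMMA 3.6.** *Let $m>K\ge2$ and $J\subset\{1,\dots,K\}\times\{-1,1\}$. If $y\in\mathbb R^m$ is within $\eta$ of each cone $\{z:e\Delta^kz\ge0\}$, $(k,e)\in J$, then $y$ is within $C_Km^{K-2}\eta$ of their intersection.*

**PROOF.** First let $K=2$. If both signs occur at order 1, then $y$ is within $2\eta$ of a constant. If both occur at order 2, then $y$ is within $2\eta$ of its chord. Should the chord violate a condition of order 1 in $J$, its total change is at most $2\eta$, and it can be replaced by a constant.

Up to symmetry, the only other nontrivial case is "nondecreasing and convex". Take a convex $y'$ within $\eta$ of $y$. It falls by at most $4\eta$ before reaching its minimum. Replace that initial part by the minimum value.

Now let $K\ge3$. We construct an order $l\le K-1$ and a vector $y^*$ as follows.

- If both signs occur at some order not exceeding $K-2$, let $l$ be the least such order. Then $\|\Delta^ly\|\le2^l\eta$. Let $y^*$ be the polynomial sequence of degree less than $l$ with the same first $l$ entries as $y$.
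- Otherwise put $l=K-1$. Apply the case already proved to $\Delta^{K-2}y$ and the conditions of orders $K-1$ and $K$. Let $y^*$ have the resulting vector as its $(K-2)$th differences, and the same first $K-2$ entries as $y$.

In both cases $y^*$ satisfies all conditions in $J$ of order at least $l$, and summation gives

$$\|\Delta^k(y^*-y)\|\le Cm^{K-2-k}\eta,\qquad0\le k<l.$$

At each order $1\le k<l$ there is at most one condition $(k,e)\in J$, and it is violated by at most $Cm^{K-2-k}\eta$.

Treat these orders from the highest to the lowest. At order $k$, add to $y^*$ the sequence $eC_km^{K-2-k}\eta\binom ik$, $0\le i<m$. For $C_k$ large enough, depending only on $K$, this repairs order $k$. It leaves higher differences unchanged, and it changes those of each order $j<k$ by at most $C_km^{K-2-j}\eta$. The case $j=0$ gives the asserted distance. □

**PROOF OF THEOREM 2.3.** (i) The construction uses a universal confidence region, in the manner of Davies, Kovac and Meise (2009). Put $m=\lceil1/r_n\rceil$, $h=(b-a)/m$, $t_i=a+ih$ and $\varepsilon=(n^{-1}\log n)^{1/2}$. Then $\varepsilon=r_n^{K-1/2}=o(h)$. Let $y,\hat y\in\mathbb R^m$ be the difference quotients of $Q$ and $\tilde Q_n$ on this grid.

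Bernstein's exponential inequality, a union bound over the multiples of $1/n$, and monotonicity give an absolute $c_0$ such that, with probability at least $1-1/n$,

$$|\Gamma_n(v)-\Gamma_n(u)-(v-u)|\le c_0\varepsilon(|v-u|+\varepsilon^2)^{1/2}\quad\text{for all }u,v\in[0,1].\tag{3.11}$$

Let $\Theta$ be the set of $\theta=(\theta_0,\dots,\theta_m)$ such that, for all $i$,

$$|\tilde F_n(\theta_i)-t_i|\le2c_0\varepsilon,\qquad|\tilde F_n(\theta_{i+1})-\tilde F_n(\theta_i)-h|\le2c_0\varepsilon\sqrt h .$$

For large $n$, $\Theta$ contains $(\tilde Q_n(t_i))_i$ almost surely. On the event (3.11) it also contains $(Q(t_i))_i$.

Let $J$ consist of the pairs $(k,e)$, $1\le k\le K$, for which $e\Delta^{k+1}\theta\ge0$ for some $\theta\in\Theta$. In the intersection of the corresponding cones of Lemma 3.6, let $z$ be a point nearest to $\hat y$ in maximum norm, ties being broken by least Euclidean norm. Define

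$$\hat q_n(u)=\sum_{i=0}^{m-1}z_i\,N(x(u)-i),$$

where $N$ is the cardinal B-spline supported on $[0,K+2]$, and $x(u)$ is the increasing affine map of $U$ onto $[K+1,m]$. For $k\le K$, the value $\hat q_n^{(k)}(u)$ is a nonnegative combination of the entries of $\Delta^kz$. So C$_K$ holds on the event (3.11), under every distribution.

Now assume (3.11) and let the distribution lie in $\mathcal H(\beta,M)$, so that $q$ is bounded and Lipschitz on $V$. For $\theta\in\Theta$ put $s_i=F(\theta_i)$. Then $|s_i-t_i|\le4c_0\varepsilon$, so $s_i\in V$, $\theta_i=Q(s_i)$ and $|s_{i+1}-s_i|\le2h$. A second use of (3.11) gives $|s_{i+1}-s_i-h|\le C\varepsilon\sqrt h$. Consequently

$$\|h^{-1}\Delta\theta-y\|\le\eta:=C\varepsilon/\sqrt h\qquad\text{for all }\theta\in\Theta.$$

In particular $\|\hat y-y\|\le\eta$, and Lemma 3.6 yields $\|z-y\|\le Cm^{K-2}\eta$. The value $\hat q_n(u)$ is an average of entries $z_i$ with $|t_i-u|\le Ch$. Hence

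$$\sup_U|\hat q_n-q|\le C(h+m^{K-3/2}\varepsilon)\le Cr_n .$$

(ii) Take $M=2$. Put $k=K-2$, $x=u-a$ and $w=c_2r_n$. Choose a smooth compactly supported $\phi$ on $\mathbb R$ with $\int\phi=0$, $\phi^{(k)}\ge0$ on $[0,\infty)$ and $\phi^{(k)}\ge1$ on $[0,1]$. To obtain one, integrate a nonnegative bump $k$ times from $+\infty$ and modify the result on the negative half-line. With $c_1>0$ small and fixed, put

$$q_0(u)=1+c_1\Big[\frac{x^{k+1}}{(k+1)!}-\frac{wx^k}{k!}\Big],\qquad q_1(u)=q_0(u)+c_1w^{k+1}\phi(x/w).$$

The polynomial $q_0$ defines a member of $\mathcal H(\beta,2)$, and it is both $K$-convex and $K$-concave. So, with $P_0$-probability at least $1-1/n$, the estimate $\hat q_n$ is a polynomial of degree less than $K$ on $U$.

For large $n$ the function $q_1$ is positive and smooth, and on $U$

$$q_1^{(k)}=c_1[x-w+w\phi^{(k)}(x/w)]\ge0 .$$

Also $\int(q_1-q_0)^2=Cw^{2K-1}$. For small $c_2$, Lemma 3.5 gives $\int(dP_0/dP_1)^2dP_1\le n^{1/2}$. By the Cauchy–Schwarz inequality,

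$$P_0\{\hat q_n\text{ is not }k\text{-convex}\}\le(n^{1/2}\cdot n^{-1})^{1/2}=n^{-1/4}.$$

Thus, with $P_0$-probability tending to one, $\hat q_n-q_0$ is a polynomial of degree less than $K$ whose $k$th derivative at $a$ is at least $c_1w$. By equivalence of norms on such polynomials, its maximum modulus on $U$ is at least $cw$. □

**REMARK 3.2.** Let $K=2$ and $\beta=2$. Use the construction in part (i) with $h$ of order $(n^{-1}\log n)^{1/5}$. Replace the spline by the polygon through the points $(t_i+h/2,z_i)$, extended linearly to the ends of $U$. Then C$_2$ holds on the event (3.11). By Lemma 3.6 the error on that event is $O(h^2+\varepsilon/\sqrt h)=O((n^{-1}\log n)^{2/5})$. For twice differentiable $q$, the loss of rate therefore begins exactly at the third order.
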